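# Global convergence of magnet replacement with learned mixtures of Gaussians in continuous zero-sum games

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of Gaussians trained with magnet regularization play continuous games well, but the convergence guarantee of Kubíček, Lisý and Sandholm covers only one Gaussian of frozen variance in a convex-concave game. We prove global last-iterate convergence when all weights, means and covariances are learned. If each component is kept near an anchor and the entropy bonus exceeds an explicit threshold, the magnets converge linearly in every zero-sum game with a bounded continuous payoff. With $K$ components in dimension $d$ and a payoff of smoothness $s\le3$, the limit has exploitability $O(K^{-s/d}\log K)$, and a modified bonus removes the logarithm. This order is optimal for policy-gradient guarantees from arbitrary initialization. Every fixed discretization incurs $\Omega(K^{-2/d})$, so learning the components provably helps. In convex-concave games we obtain the earlier bound for any $K$ and any regularization strength, with neither anchors nor entropy.

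## 1 Introduction

Bids, bets and motor commands are chosen from a continuum, and a player who faces an adversary usually has to randomize over them. One way to learn such a strategy is to fix a grid of actions and solve a matrix game. Another is to let the actions move during training, which should use a small model better, but which destroys the bilinear structure behind the usual convergence proofs.

Kubíček et al. (2026) take the second route. Their Magnetic Mixture Policy Optimization (MMPO) trains a mixture of Gaussians with an entropy bonus and a KL penalty towards a periodically replaced magnet. Their main theorem concerns a single Gaussian of fixed variance in a convex-concave game. These games have pure equilibria, so the theorem does not reach the games for which the mixture was introduced.

In this work, we analyze the full mixture in general games. The expectation of a quadratic function is linear in the first two moments of a Gaussian, whatever the sign of its curvature. In these coordinates, only the non-quadratic part of the payoff can break concavity. For a smooth payoff and a component of width $r$, that part has size $r^3$, and an entropy bonus of the same size compensates for it. We add one constraint per component to control $r$, and obtain linear convergence from every feasible initialization.

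A grid of spacing $r$ has error of order $r^2$, so the learned mixture gains one order of accuracy. We prove lower bounds that confirm this separation and show that our rates are tight. We also return to convex-concave games, where a different argument handles learned mixtures without the added constraint and contains the theorem of Kubíček et al. as a special case.

## 2 Background

A game consists of compact non-empty action spaces $\mathcal A_1,\mathcal A_2\subset\mathbb R^d$ and a continuous payoff $u$, with $u_1=u$ and $u_2=-u$. We list a player's own argument first in $u_i$ and in its expectation $U_i$. The exploitability of a profile is
$$\mathcal E(\pi)=\max_{a\in\mathcal A_1}U_1(a,\pi_2)+\max_{a\in\mathcal A_2}U_2(a,\pi_1).$$
Gaussians have unbounded support, so $u$ is defined on all of $\mathbb R^d\times\mathbb R^d$. A game given only on cubes $[0,1]^d$ fits this model if a sample $a$ is played as $(\sin^2\pi a_j)_j$. The composed payoff is then periodic and as smooth as the original, and $\mathcal E$ is the exploitability in the original game.

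A *mixture* $\pi_i=(w_k,p_k)_{k\le K}$ has positive weights summing to one and components $p_k=\mathcal N(\mu_k,\Sigma_k)$ with $\Sigma_k\succ0$. We regard it as the joint law of the index and the action. Its KL divergence is $D=D_w+D_{\mathcal N}$ and its entropy is $\mathcal H_w+\mathcal H_{\mathcal N}$, where
$$D_w(\pi_i,\pi_i')=D_{\rm KL}(w,w'),\qquad D_{\mathcal N}(\pi_i,\pi_i')=\sum_kw_kD_{\rm KL}(p_k,p_k'),$$
$$\mathcal H_w(\pi_i)=\mathcal H(w),\qquad \mathcal H_{\mathcal N}(\pi_i)=\sum_kw_k\mathcal H(p_k).$$
For profiles, such quantities are summed over the players.

Given a magnet $\pi^M$, player $i$ maximizes the expected MMPO objective without clipping,
$$J_i=U_i(\pi_i,\pi_{-i})+R(\pi_i)-\eta D(\pi_i,\pi_i^M),\qquad R=\alpha_w\mathcal H_w+\alpha_{\mathcal N}\mathcal H_{\mathcal N},\tag{1}$$
over a set $\Pi_i$ of mixtures. Let $\Psi(\pi^M)$ be the Nash equilibrium of this regularized game on $\Pi=\Pi_1\times\Pi_2$. *Magnet replacement* is the sequence $\pi^{M,t+1}=\Psi(\pi^{M,t})$.

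Write $M_i=\sup|\Delta_{a_i}u|$, where $\Delta$ is the Laplacian. Theorem 2 of Kubíček et al. (2026) assumes a convex-concave $C^2$ payoff, $K=d=1$, $R=0$, a standard deviation frozen at $\sigma_{\min}$, and $\eta$ above a threshold. It states, without a rate, that the magnets converge to a profile with exploitability at most $\frac{M_1+M_2}{2}\sigma_{\min}^2$.

## 3 Magnet replacement with learned mixtures

### 3.1 Categorical head

Fix the opponent and let $f=U_i(\cdot,\pi_{-i})$. The maximization of (1) splits into two stages. Each component maximizes its own score $\phi_k$, and the weights are a softmax of the optimal scores:
$$\phi_k(p)=\mathbb E_pf+\alpha_{\mathcal N}\mathcal H(p)-\eta D_{\rm KL}(p,p_k^M),\qquad w_k\propto\exp\frac{\phi_k(p_k)+\eta\log w_k^M}{\alpha_w+\eta}.\tag{2}$$
The difficulty therefore lies in the Gaussian head, where $\mathbb E_pf$ can have many local maxima.

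### 3.2 Gaussian head

Fix a radius $r>0$ and *anchors* $c_{i,1},\dots,c_{i,K}$ such that every point of $\mathcal A_i$ is within $r/2$ of an anchor. Fix a floor $0\le\sigma_{\min}\le r/(2\sqrt d)$, which may be zero. Component $k$ of player $i$ ranges over
$$\mathcal G_{i,k}=\big\{\mathcal N(\mu,\Sigma):\ \Sigma\succ0,\ \ \Sigma\succeq\sigma_{\min}^2I,\ \ \|\mu-c_{i,k}\|^2+\operatorname{tr}\Sigma\le r^2\big\}.\tag{3}$$
Except in Section 3.3, $\Pi_i$ is the set of mixtures with $p_k\in\mathcal G_{i,k}$.

The last constraint in (3) is our addition to MMPO. It also prevents all components from gathering in one region, a failure that Kubíček et al. report in their two-point game.

By a *quadratic* we mean a polynomial of degree at most two. Let $Q_pf$ be the orthogonal projection of $f$ onto the quadratics in $L^2(p)$.

**Assumption 1.** *We have $|u|\le B$. For both players, every $b\in\mathbb R^d$ and every Gaussian $p$ with $\operatorname{tr}\Sigma\le r^2$, the function $f=u_i(\cdot,b)$ satisfies $\|f-Q_pf\|_{L^2(p)}\le\omega$. The entropy coefficients satisfy*
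$$\delta:=\min(\alpha_w,\ \alpha_{\mathcal N}-4\omega)>0.$$

Since $\omega=B$ is always valid, the assumption asks nothing of the game beyond boundedness. With bounded third derivatives one can take $\omega=O(r^3)$, by Lemma 4.

### 3.3 Convex-concave games

Before using anchors, we treat the games of the earlier theorem, where they are not needed.

**Theorem 1.** *Let the $\mathcal A_i$ be convex. Let $u$ be $C^2$, concave in $a_1$ and convex in $a_2$, with $M_1,M_2<\infty$. Let $\Pi_i$ consist of all mixtures with $\mu_k\in\mathcal A_i$ and $\Sigma_k\succeq\sigma_{\min}^2I$, where $\sigma_{\min}>0$, and let $R=0$. For all $K$, $d$ and $\eta>0$, the map $\Psi$ is well defined. From any initial magnet, all weights, means and covariances converge, and the limit satisfies*
$$\mathcal E(\pi^*)\le\frac{M_1+M_2}{2}\sigma_{\min}^2.$$

A covariance that starts at the floor stays there, by Lemma 5, so the case $K=d=1$ includes Theorem 2 of Kubíček et al. The new obstacle is that the learned covariances change the metric in which the means move. When only some eigenvalues are at the floor, that change need not be monotone. We bound it by the curvature of the payoff plus a summable error.

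### 3.4 Mixture of Gaussians in general games

We now drop convexity and use the sets (3). To solve the game for a fixed magnet, we use magnetic mirror descent with step size $\gamma$. Each component fits a quadratic $g_{i,k}^n=Q_{p^n_{i,k}}U_i(\cdot,\pi^n_{-i})$ to its payoffs, and both players update simultaneously:
$$\pi_i^{n+1}=\operatorname*{arg\,max}_{\pi_i\in\Pi_i}\ \sum_kw_k\mathbb E_{p_k}g^n_{i,k}+R(\pi_i)-\eta D(\pi_i,\pi_i^M)-\tfrac1\gamma D(\pi_i,\pi_i^n).\tag{4}$$
This is a natural policy-gradient step. For $\sigma_{\min}=0$, it has a closed form up to one scalar multiplier per component.

**Theorem 2.** *Let Assumption 1 hold, $\eta\ge0$ and $\pi^M\in\Pi$. Then $\hat\pi=\Psi(\pi^M)$ exists and is unique. If $1/\gamma\ge4\omega+2B^2/(\eta+\delta)$, the iterates (4) from any $\pi^0\in\Pi$ satisfy*
$$D(\hat\pi,\pi^n)\le2\Big(1+\frac{\gamma(\eta+\delta)}4\Big)^{-n}D(\hat\pi,\pi^0).$$

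Let $\pi^*$ be the equilibrium for $\eta=0$, which does not depend on the magnet. We measure the cost of blurring an action by
$$\beta_i(\sigma)=\sup_{a,b}\big[u_i(a,b)-\mathbb E\,u_i(a+\sigma Z,b)\big],\qquad Z\sim\mathcal N(0,I).$$
The following is our main result.

**Theorem 3.** *Let Assumption 1 hold. For every $\eta>0$ and every $\pi^{M,0}\in\Pi$, magnet replacement satisfies*
$$D(\pi^*,\pi^{M,t})\le\Big(\frac\eta{\eta+\delta}\Big)^tD(\pi^*,\pi^{M,0}).\tag{5}$$
*For every $\pi\in\Pi$ and every $\sigma>0$ with $\sigma_{\min}\le\sigma\le r/(2\sqrt d)$,*
$$\mathcal E(\pi)\le\beta_1(\sigma)+\beta_2(\sigma)+2\alpha_w\log K+d\,\alpha_{\mathcal N}\log\frac{r^2}{d\sigma^2}+2B\sqrt{D(\pi^*,\pi)}.\tag{6}$$
*Suppose instead that each exact solution is replaced by any positive number of steps (4) started at the current magnet, with $1/\gamma\ge4\omega+(2B^2+16\omega\eta)/\delta$. Then*
$$D(\pi^*,\pi^{M,t})\le2\Big(\frac{1+\gamma\eta}{1+\gamma\eta+\gamma\delta/4}\Big)^tD(\pi^*,\pi^{M,0}).\tag{7}$$

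With enough components, the earlier exploitability bound therefore survives without convexity, with the same leading constant.

**Corollary 1.** *Let $u$ be bounded and uniformly continuous, let $r=2\sqrt d\,\sigma_{\min}>0$, and choose anchors as in Section 3.2. There are entropy coefficients satisfying Assumption 1 for which $\mathcal E(\pi^*)\le o(1)$ as $\sigma_{\min}\to0$. If the Hessians $\nabla^2_{a_i}u$ are bounded and uniformly continuous, the coefficients can be chosen so that*
$$\mathcal E(\pi^*)\le\frac{M_1+M_2}2\sigma_{\min}^2+o(\sigma_{\min}^2).$$

Appendix A contains the proofs. For Theorem 3, we first show that payoff plus entropy is concave in the moments of one Gaussian. Weighting the moments by $w_k$ extends this to mixtures. Each magnet replacement is then a Bregman proximal step in a game that is strongly monotone relative to $D$.

## 4 Effect of the number of components

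Let $\mathcal A_i=[0,1]^d$, $0<s\le3$ and $l=\lceil s\rceil-1$. A payoff belongs to $\mathcal C^s$ if, for all $i$ and $b$, the derivatives of $u_i(\cdot,b)$ of orders $0,\dots,l$ have norm at most 1, and the $l$-th is Hölder with exponent $s-l$ and constant 1. In this section, the positive constants $c,C,C_0$ depend only on $d$ and $s$.

### 4.1 Upper bounds

Divide the cube into $\lfloor K^{1/d}\rfloor^d$ equal cells and place the anchors at their centers, repeating some if necessary. Take $r=\sqrt d/\lfloor K^{1/d}\rfloor$ and $\sigma_{\min}=0$, with $K$ large enough that $r\le1/2$.

**Theorem 4.** *Let $u\in\mathcal C^s$.*

1. *With $\alpha_w=\alpha_{\mathcal N}=32r^s$, Assumption 1 holds with $\omega=4r^s$, and $\mathcal E(\pi^*)\le CK^{-s/d}\log K$.*
2. *Take instead $\alpha_w=\alpha_{\mathcal N}=\delta=r^s/\log K$, and add $\sum_kw_kh(\Sigma_k)$ to $R$, where*
$$h(\Sigma)=C_0\sum_{j\ge0}\tau_j^{s/2}\log\det(I+\Sigma/\tau_j),\qquad\tau_j=2^{-j}r^2.$$
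*For a suitable $C_0$, the map $\Psi$ and the profile $\pi^*$ are well defined, (5) holds, and $\mathcal E(\pi^*)\le CK^{-s/d}$.*

The term $h$ rewards the entropy of blurred copies of a component. Unlike the ordinary entropy, it stays bounded as the component shrinks to a point.

### 4.2 Lower bounds

**Theorem 5.**

1. *For any $K$ fixed distributions on $\mathbb R^d$, there is a payoff in $\mathcal C^3$ such that $\mathcal E(\pi)\ge cK^{-2/d}$ whenever $\pi_1$ is a convex combination of them.*
2. *Let $\pi_1^\theta$ be any family of strategies with $n\ge1$ real parameters, such that $\theta\mapsto\mathbb E_{\pi_1^\theta}f$ is differentiable at $\theta^0$ for all bounded smooth $f$. There is a payoff in $\mathcal C^s$ such that, at every profile with $\pi_1=\pi_1^{\theta^0}$, the expected payoff and both players' policy gradients vanish, while $\mathcal E(\pi)\ge cn^{-s/d}$.*

By part 1, no discretization fixed in advance can match the rate $K^{-3/d}$.

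For part 2, consider any deterministic update that sees the game only through the current expected payoff and policy gradients, with arbitrary regularizers and constraints. Each of its rest points in the game $u=0$ is also a rest point in some game where it has exploitability at least $cn^{-s/d}$. A mixture has $n\le K(d+1)^2$ parameters. Hence the order in Theorem 4(2) is the best that can be guaranteed for the rest points of such an update. This does not exclude the existence of better mixtures for a given game. The games are constructed in Appendix B.

## 5 Related Work

*Regularized policy-gradient algorithms* converge in the last iterate in finite games. Magnet replacement is due to Perolat et al. (2021), and linear rates under entropy regularization appear in Cen et al. (2021) and Sokota et al. (2023). Once concavity is established, our contraction arguments follow that pattern. Lascu et al. (2024) prove exponential convergence of a flow over unrestricted densities. Becker and Sunberg (2026) use normalizing flows and bound exploitability by the divergence from a quantal response equilibrium. The last term of (6) is the same estimate. They do not prove that the parametrized policies converge.

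*Particle methods* move finitely many pure actions. Domingo-Enrich et al. (2020) and Lu (2023) analyze mean-field limits, and Ding et al. (2023) use particles to sample entropy-regularized updates. Wang and Chizat (2022) learn weights and positions and converge exponentially to the exact equilibrium. Their result is local and requires a unique, sparse, non-degenerate equilibrium. Ours is global and assumes nothing about the equilibria, but its limit is approximate.

*Natural-gradient variational inference* supplies our geometry. The regression form of the gradient appears in Salimans and Knowles (2013), and KL-regularized updates with fitted quadratics in Abdolmaleki et al. (2015). The weighted moment coordinates for mixtures are those of Lin et al. (2019). Wu and Gardner (2024) analyze the exactly quadratic case. Sun et al. (2025) prove relative smoothness, in the sense of Lu et al. (2018), for diagonal Gaussians on compact parameter sets. Lemma 1 is an estimate of that kind, with a constant that vanishes with the width of the component. The proof of Theorem 1 uses variable-metric quasi-Fejér monotonicity (Combettes and Vũ, 2013).

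*Action abstraction* with error bounds for Lipschitz payoffs is studied by Kroer and Sandholm (2015). Solving polynomial games in moment space goes back to Dresher et al. (1950), and an anchored mixture can be viewed as a local version of that idea in degree two. Theorem 5(2) adapts the classical bump construction for $n$-widths (Pinkus, 1985).

## 6 Conclusion

Magnet replacement converges globally for fully learned mixtures of Gaussians. In convex-concave games it needs only a variance floor. In general games, anchors and a small entropy bonus give linear convergence, and for smooth payoffs the limit is more accurate than any fixed discretization can guarantee. Our results concern one-shot games with exact expectations, and in general games the number of components grows exponentially with $d$. Sampled gradients, neural parametrizations and sequential games are not covered.

## A Proofs

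### A.1 General games

We identify a Gaussian with $m(p)=(\mathbb E_pa,\mathbb E_paa^\top)$ and a mixture with $(w_k,w_km(p_k))_k$. In Sections A.1 and A.2, convexity always refers to these coordinates.

**Fact 1.**

1. The segment between $\mathcal N(\mu_0,\Sigma_0)$ and $\mathcal N(\mu_1,\Sigma_1)$ has covariances $(1-\lambda)\Sigma_0+\lambda\Sigma_1+\lambda(1-\lambda)(\mu_1-\mu_0)(\mu_1-\mu_0)^\top$. The anchor constraint reads $\mathbb E_p\|a-c_{i,k}\|^2\le r^2$ and is linear. Hence $\mathcal G_{i,k}$ and $\Pi_i$ are convex.
2. If $\phi$ is concave in $m(p)$, its perspective $w\phi(p)$ is concave in $(w,wm(p))$. If $g$ is quadratic, $w\mathbb E_pg$ is linear.
3. For fixed $\pi_i'$, the cross-entropies $D_w(\cdot,\pi_i')+\mathcal H_w$ and $D_{\mathcal N}(\cdot,\pi_i')+\mathcal H_{\mathcal N}$ are linear.
4. Pinsker's inequality gives $\|\pi_i-\pi_i'\|_1^2\le2D(\pi_i,\pi_i')$.

**Lemma 1.** *Let $f$ be bounded and measurable, and let $\mathcal G$ be a convex set of non-degenerate Gaussians with $\|f-Q_pf\|_{L^2(p)}\le\omega$ for all $p\in\mathcal G$. Then $\mathbb E_pf+4\omega\mathcal H(p)$ is concave on $\mathcal G$, and*
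$$|\mathbb E_q[f-Q_pf]|\le4\omega D_{\rm KL}(q,p)\qquad\forall p,q\in\mathcal G.$$

*Proof.* We first show that a quadratic $\ell$ with mean zero under a Gaussian satisfies $\mathbb E\ell^4\le15(\mathbb E\ell^2)^2$. After an affine change of variables, $\ell=\sum_jY_j$ with independent $Y_j=x_jZ_j+y_j(Z_j^2-1)$ and standard normal $Z_j$. We have $\mathbb EY_j^2=x_j^2+2y_j^2$ and
$$\mathbb EY_j^4=3x_j^4+60x_j^2y_j^2+60y_j^4\le15(\mathbb EY_j^2)^2.$$
The claim follows from $\mathbb E\ell^4=\sum_j\mathbb EY_j^4+3\sum_{j\ne k}\mathbb EY_j^2\,\mathbb EY_k^2$.

Let $p_\lambda$ be the density along the segment from $p$ to $q$, and let dots denote derivatives in $\lambda$. The covariances are uniformly non-degenerate on the segment, so we may differentiate under the integral. The score $\ell=\dot p_\lambda/p_\lambda$ is a mean-zero quadratic, $\dot\ell$ is a quadratic, and $\ddot p_\lambda=(\ell^2+\dot\ell)p_\lambda$. The first two moments are affine in $\lambda$, so $\int g\,\ddot p_\lambda=0$ for every quadratic $g$.

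Put $\varphi(\lambda)=\mathbb E_{p_\lambda}[f-Q_pf]$ and $\psi(\lambda)=D_{\rm KL}(p_\lambda,p)$. Since $f-Q_{p_\lambda}f$ is orthogonal to $\dot\ell$, and $\log(p_\lambda/p)$ is quadratic,
$$\ddot\varphi=\int(f-Q_{p_\lambda}f)\,\ddot p_\lambda=\mathbb E_{p_\lambda}[(f-Q_{p_\lambda}f)\ell^2],$$
$$\ddot\psi=\int\ddot p_\lambda\log\frac{p_\lambda}p+\mathbb E_{p_\lambda}\ell^2=\mathbb E_{p_\lambda}\ell^2.$$
Cauchy-Schwarz gives $|\ddot\varphi|\le\sqrt{15}\,\omega\ddot\psi\le4\omega\ddot\psi$.

The function $\mathbb E_{p_\lambda}f+4\omega\mathcal H(p_\lambda)$ differs from $\varphi-4\omega\psi$ by an affine function, so it is concave. Orthogonality gives $\varphi(0)=\dot\varphi(0)=0$, and also $\psi(0)=\dot\psi(0)=0$. Integrating twice proves the inequality. ∎

The next lemma is the three-point property of Chen and Teboulle (1993), with one coefficient for each head.

**Lemma 2.** *Suppose $\Phi-\lambda_w\mathcal H_w-\lambda_{\mathcal N}\mathcal H_{\mathcal N}$ is concave on $\Pi_i$ and $\pi^+$ maximizes $\Phi$ on $\Pi_i$. Then, for all $\pi\in\Pi_i$,*
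$$\Phi(\pi)\le\Phi(\pi^+)-\lambda_wD_w(\pi,\pi^+)-\lambda_{\mathcal N}D_{\mathcal N}(\pi,\pi^+).$$

*Proof.* Let $E=\lambda_wD_w(\cdot,\pi^+)+\lambda_{\mathcal N}D_{\mathcal N}(\cdot,\pi^+)$. By Fact 1, $\Phi+E$ is concave. On the segment $\pi_\lambda$ from $\pi^+$ to $\pi$,
$$\lambda\big[\Phi(\pi)+E(\pi)-\Phi(\pi^+)\big]\le\Phi(\pi_\lambda)+E(\pi_\lambda)-\Phi(\pi^+)\le E(\pi_\lambda).$$
Both divergences are smooth near $\pi^+$ and minimal there, so $E(\pi_\lambda)=O(\lambda^2)$. Divide by $\lambda$ and let $\lambda\to0$. ∎

For profiles $\pi,\pi'$, define
$$G(\pi,\pi')=\sum_iU_i(\pi_i,\pi'_{-i})+R(\pi)-R(\pi').$$
The game is zero-sum, so $G(\pi,\pi')=-G(\pi',\pi)$. The next proposition allows an extra bonus $h$, which we need for Theorem 4.

**Proposition 1.** *Let $|u|\le B$ and $R=\alpha_w\mathcal H_w+\alpha_{\mathcal N}\mathcal H_{\mathcal N}+\sum_kw_kh(\Sigma_k)$, where $\alpha_w,\alpha_{\mathcal N}>0$ and $h$ is continuous with $0\le h\le\bar h$ on feasible covariances. Suppose that, for some $\delta>0$,*
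$$U_i(\cdot,\pi_{-i})+R-\delta(\mathcal H_w+\mathcal H_{\mathcal N})\ \text{ is concave on }\Pi_i\text{ for all }i\text{ and }\pi_{-i}.\tag{8}$$
*Then, for every $\eta\ge0$, the equilibrium $\hat\pi=\Psi(\pi^M)$ exists, is unique, and satisfies*
$$G(\pi,\hat\pi)+\eta D(\hat\pi,\pi^M)+(\eta+\delta)D(\pi,\hat\pi)\le\eta D(\pi,\pi^M)\qquad\forall\pi\in\Pi.\tag{9}$$
*Moreover, (5) holds, and (6) holds with $2\bar h$ added to its right side.*

*Proof.* The decomposition (2) holds with $h$ added to $\phi_k$. The score $\phi_k$ is continuous and differs from $\alpha_{\mathcal N}\mathcal H(p)-\eta D_{\rm KL}(p,p_k^M)$ by at most $B+\bar h$. The latter function is bounded above on $\mathcal G_{i,k}$ and tends to $-\infty$ as $\Sigma$ becomes singular. Thus best responses exist, and the optimal scores are bounded uniformly in the opponent. There is therefore an $\epsilon>0$, independent of the opponent, such that every best response has $\Sigma_k\succeq\epsilon I$ and $w_k\ge\epsilon$.

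These conditions define a compact convex subset of $\Pi_i$. By (8) and Fact 1, Lemma 2 applies to $J_i$ with both coefficients equal to $\eta+\delta$. Best responses are therefore unique, and hence continuous in the opponent. Brouwer's theorem gives an equilibrium.

Subtracting the opponent's regularization terms from $J_i$ makes the game zero-sum without changing best responses. Equilibria are thus interchangeable, and uniqueness of best responses makes the equilibrium unique. Summing Lemma 2 over the players gives (9).

For $\eta=0$, (9) shows that $G(\pi^*,\pi)\ge0$ for all $\pi$. Taking $\pi=\pi^*$ in (9) for $\eta>0$ then yields $(\eta+\delta)D(\pi^*,\hat\pi)\le\eta D(\pi^*,\pi^M)$, which is (5).

For (6), fix $a\in\mathcal A_i$ and an anchor $c_{i,k}$ within $r/2$ of it. Then $q=\mathcal N(a,\sigma^2I)$ lies in $\mathcal G_{i,k}$. Compare $\pi_i^*$ with the mixture whose $k$-th component is replaced by $q$, and let the weight of that component tend to 1. A Gaussian with $\operatorname{tr}\Sigma\le r^2$ has entropy at most $\frac d2\log(2\pi er^2/d)$, so
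$$U_i(q,\pi^*_{-i})\le U_i(\pi_i^*,\pi_{-i}^*)+\alpha_w\log K+\frac{d\alpha_{\mathcal N}}2\log\frac{r^2}{d\sigma^2}+\bar h.$$
By Pinsker's inequality and the definition of $\beta_i$,
$$U_i(a,\pi_{-i})\le U_i(q,\pi^*_{-i})+\beta_i(\sigma)+B\sqrt{2D(\pi^*_{-i},\pi_{-i})}.$$
Maximize over $a$, sum over $i$, and use $\sqrt{2x}+\sqrt{2y}\le2\sqrt{x+y}$. ∎

Under Assumption 1, Minkowski's inequality shows that $f=U_i(\cdot,\pi_{-i})$ also has residual at most $\omega$. By Lemma 1 and Fact 1, $U_i(\cdot,\pi_{-i})+4\omega\mathcal H_{\mathcal N}$ is concave. Both entropies are concave, so **Assumption 1 implies (8) with $h=0$**.

The maximizer in (4) exists and is unique by the best-response argument above, since $\mathbb E_pg^n_{i,k}$ is affine and bounded on $\mathcal G_{i,k}$.

**Lemma 3.** *Let Assumption 1 hold, $\lambda>0$ and $1/\gamma\ge4\omega+B^2/\lambda$. Put $W=D+4\gamma\omega D_{\mathcal N}$, so that $D\le W\le(1+4\gamma\omega)D\le2D$. For all $\pi\in\Pi$, the step (4) satisfies*
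$$G(\pi,\pi^{n+1})+\eta D(\pi^{n+1},\pi^M)-\eta D(\pi,\pi^M)+(\eta+\delta-\lambda)D(\pi,\pi^{n+1})\le\frac{W(\pi,\pi^n)-W(\pi,\pi^{n+1})}\gamma.$$

*Proof.* Write $\pi^+=\pi^{n+1}$ and $L(\pi)=\sum_{i,k}w_{i,k}\mathbb E_{p_{i,k}}g^n_{i,k}$, which is linear. Apply Lemma 2 to (4) with coefficients $\alpha_w+\eta+1/\gamma$ and $\alpha_{\mathcal N}+\eta+1/\gamma$. Using $\alpha_wD_w+\alpha_{\mathcal N}D_{\mathcal N}\ge\delta D+4\omega D_{\mathcal N}$, we get
$$\begin{aligned}&L(\pi)-L(\pi^+)+R(\pi)-R(\pi^+)+\eta D(\pi^+,\pi^M)-\eta D(\pi,\pi^M)+(\eta+\delta)D(\pi,\pi^+)\\&\qquad\le\tfrac1\gamma\big[D(\pi,\pi^n)-D(\pi^+,\pi^n)-W(\pi,\pi^+)\big].\end{aligned}$$
Lemma 1, applied to each component of $\pi$ and of $\pi^+$, gives
$$L(\pi)-L(\pi^+)\ge\sum_iU_i(\pi_i-\pi_i^+,\pi^n_{-i})-4\omega D_{\mathcal N}(\pi,\pi^n)-4\omega D(\pi^+,\pi^n).$$
Replacing $\pi^n_{-i}$ by $\pi^+_{-i}$ turns the sum into $\sum_iU_i(\pi_i,\pi^+_{-i})$. By Pinsker's and Young's inequalities, the error is at most
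$$B\sum_i\|\pi_i-\pi_i^+\|_1\|\pi^+_{-i}-\pi^n_{-i}\|_1\le\lambda D(\pi,\pi^+)+\frac{B^2}\lambda D(\pi^+,\pi^n).$$
Combine the three displays. On the right side, $D(\pi^+,\pi^n)$ has coefficient $4\omega+B^2/\lambda-1/\gamma\le0$ and can be dropped. ∎

**Proof of Theorem 2.** Proposition 1 gives existence and uniqueness. Use Lemma 3 with $\pi=\hat\pi$ and $\lambda=(\eta+\delta)/2$. Its first three terms have a non-negative sum, by (9) at $\pi=\pi^{n+1}$ and the antisymmetry of $G$. Since $D\ge W/2$,
$$\big(1+\gamma(\eta+\delta)/4\big)W(\hat\pi,\pi^{n+1})\le W(\hat\pi,\pi^n).$$
Iterate and use $D\le W\le2D$. ∎

**Proof of Theorem 3.** Proposition 1 gives (5) and (6). For (7), use Lemma 3 with $\pi=\pi^*$ and $\lambda=\delta/2$, and recall that $G(\pi^*,\cdot)\ge0$. The step-size condition implies $\eta+\delta/2\ge(\eta+\delta/4)(1+4\gamma\omega)$. Therefore
$$(1+\gamma\eta+\gamma\delta/4)\,W(\pi^*,\pi^{n+1})\le W(\pi^*,\pi^n)+\gamma\eta\,W(\pi^*,\pi^M).$$
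Starting from $\pi^0=\pi^M$, induction gives
$$W(\pi^*,\pi^n)\le\frac{1+\gamma\eta}{1+\gamma\eta+\gamma\delta/4}\,W(\pi^*,\pi^M)\qquad\text{for every }n\ge1.$$
Iterate over the magnets and use $D\le W\le2D$. ∎

### A.2 Exploitability rates

**Lemma 4.** *Let $p=\mathcal N(\mu,\Sigma)$ with $\operatorname{tr}\Sigma\le r^2$. If some quadratic $g$ satisfies $|f(a)-g(a)|\le\sum_jL_j\|a-\mu\|^{s_j}$ with $L_j\ge0$ and $0\le s_j\le3$, then $\|f-Q_pf\|_{L^2(p)}\le4\sum_jL_jr^{s_j}$.*

*Proof.* In the eigenbasis of $\Sigma$, Minkowski's inequality in $L^3$ gives $\mathbb E\|a-\mu\|^6\le15r^6$. Hence $(\mathbb E\|a-\mu\|^{2s})^{1/2}\le15^{s/6}r^s\le4r^s$ for $s\le3$. The projection $Q_pf$ is at least as close to $f$ as $g$ is. ∎

**Proof of Corollary 1.** For a valid $\omega>0$, choose $\alpha_{\mathcal N}=8\omega$ and $\alpha_w=\omega/(1+\log K)$. Then (6) with $\sigma=\sigma_{\min}$ reads
$$\mathcal E(\pi^*)\le\beta_1(\sigma_{\min})+\beta_2(\sigma_{\min})+(2+8d\log4)\,\omega.$$
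For each $\epsilon>0$, boundedness and uniform continuity give $|u_i(a,b)-u_i(\mu,b)|\le\epsilon+C_\epsilon\|a-\mu\|$. So $\beta_i\to0$, and Lemma 4 allows $\omega\to0$.

Under the Hessian hypothesis, the second-order Taylor remainder is likewise at most $\epsilon\|a-\mu\|^2+C_\epsilon\|a-\mu\|^3$, which allows $\omega=o(r^2)$. Finally, the identity $\frac{d}{d\tau}\mathbb Ef(a+\sqrt\tau Z)=\frac12\mathbb E\Delta f(a+\sqrt\tau Z)$ gives
$$\beta_i(\sigma)\le M_i\sigma^2/2.\tag{10}$$
∎

**Proof of Theorem 4.** The bounds that define $\mathcal C^s$ are preserved by averaging over the opponent. They bound the Taylor remainder of degree $l$ at $\mu$ by $\|a-\mu\|^s$. Linear terms have mean zero under blurring, so they also give $\beta_i(\sigma)\le(d\sigma^2)^{\min(s,2)/2}$. We use (6) with $d\sigma^2=r^3/4$. Then $\beta_i(\sigma)\le r^s$ and $\log(r^2/(d\sigma^2))\le C\log K$.

Part 1 follows, because Lemma 4 gives $\omega=4r^s$ and $r\le2\sqrt d\,K^{-1/d}$.

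For part 2, let $f=U_i(\cdot,\pi_{-i})$ and let $T_\tau$ denote convolution with $\mathcal N(0,\tau I)$. Define
$$f_0=2f-T_{\tau_0}f,\qquad f_j=2f-3T_{\tau_j}f+T_{3\tau_j}f\quad(j\ge1).$$
Since $\tau_{j-1}=2\tau_j$, the sum $\sum_{j\le J}T_{\tau_j}f_j$ telescopes to $(2T_{\tau_J}-T_{2\tau_J})f$, which tends uniformly to $f$. Hence
$$\mathbb E_pf=\sum_{j\ge0}\mathbb E_{p^{(j)}}f_j,\qquad p^{(j)}=\mathcal N(\mu,\Sigma+\tau_jI).$$

For a quadratic $g$ we have $T_\tau g=g+\frac\tau2\Delta g$, so $2-3T_\tau+T_{3\tau}$ annihilates quadratics. Subtracting the Taylor polynomial at each point gives $\sup|f_j|\le C_1\tau_j^{s/2}$ for $j\ge1$, with $C_1$ depending only on $d$ and $s$. The Taylor remainder of $f_0$ is at most $3\|a-\mu\|^s$, and the covariance of $p^{(0)}$ has trace at most $(d+1)r^2$. By Lemma 4, after enlarging $C_1$, every $f_j$ has residual at most $C_1\tau_j^{s/2}$ under $p^{(j)}$.

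The map $p\mapsto p^{(j)}$ is a translation in moment coordinates. By Lemma 1,
$$\mathbb E_{p^{(j)}}f_j+2C_1\tau_j^{s/2}\log\det(I+\Sigma/\tau_j)$$
is concave in $p\in\mathcal G_{i,k}$. Summing over $j$ shows that $\mathbb E_pf+h(\Sigma)$ is concave for $C_0=2C_1$, and Fact 1 gives (8).

The series defining $h$ converges uniformly on feasible covariances, with
$$0\le h\le C_0\,d\,r^s\sum_j2^{-js/2}\log(1+2^j)\le Cr^s.$$
Proposition 1 now gives (5) and $\mathcal E(\pi^*)\le Cr^s$. ∎

### A.3 Convex-concave games

Here we use the ordinary parameters $(w,\mu,\Sigma)$. Rescale actions and payoffs so that $\sigma_{\min}=\eta=1$.

Each own-action Hessian is semidefinite with bounded trace, so it is bounded. If $\|\nabla^2f\|\le M$, then $|f(a)|+\|\nabla f(a)\|\le C(1+\|a\|^2)(M+\max_{\|x\|\le1}|f(x)|)$. Applying this to each argument in turn shows that $u$ and its gradient grow polynomially, which justifies the expectations and derivatives below.

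For a fixed opponent, let $f=U_i(\cdot,\pi_{-i})$ and
$$F(\mu,\Sigma)=\mathbb E_{\mathcal N(\mu,\Sigma)}f,\qquad H(\mu,\Sigma)=-\mathbb E_{\mathcal N(\mu,\Sigma)}\nabla^2f\succeq0.$$
Then $\nabla_\mu^2F=-H$ and $\nabla_\Sigma F=-H/2$. In particular, $F(\mu,\Sigma)\le F(\mu,I)$ for $\Sigma\succeq I$.

Let $p^-=\mathcal N(\mu^-,\Sigma^-)$ be a component of the magnet. Write $P=\Sigma^{-1}$, $P^-=(\Sigma^-)^{-1}$ and $\|x\|_P^2=x^\top Px$. As a function of $\mu$ and the symmetric root $S=\Sigma^{1/2}\succeq I$, the score
$$\phi=\mathbb Ef(\mu+SZ)-D_{\rm KL}(p,p^-)$$
is strictly concave and tends to $-\infty$ as $\|S\|\to\infty$. It therefore has a unique maximizer $p=\mathcal N(\mu,\Sigma)$. With $H=H(\mu,\Sigma)$, the first-order conditions in $(\mu,\Sigma)$ are
$$\langle\nabla_\mu F-P^-(\mu-\mu^-),\,y-\mu\rangle\le0\qquad\forall y\in\mathcal A_i,\tag{11}$$
$$X:=P-P^-=H-\Lambda,\qquad\Lambda\succeq0,\qquad\Lambda(\Sigma-I)=0.\tag{12}$$

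**Lemma 5.** *Let $\zeta=\log\det P-\log\det P^-$. Then:*

1. *$0\le\operatorname{tr}X\le\zeta$, $\ \operatorname{tr}(H(\Sigma-I))\le\zeta$, and $2D_{\rm KL}(p,p^-)\le\|\mu-\mu^-\|^2_{P^-}+\zeta$.*
2. *$X\preceq\epsilon H+(\zeta/\epsilon)I$ for every $0<\epsilon\le1$.*
3. *The largest eigenvalue of $\Sigma$ is at most that of $\Sigma^-$.*

*Proof.* Let $O$ be the orthogonal projection onto the range of $\Sigma-I$, and let $O'=I-O$. By (12), $XO=HO$. Also $O'XO'=O'(I-P^-)O'\succeq0$. Thus
$$\operatorname{tr}X=\operatorname{tr}(OHO)+\operatorname{tr}(O'XO')$$
is a sum of two non-negative terms. The covariance part of $2D_{\rm KL}(p,p^-)$ is non-negative and equals
$$\zeta-\operatorname{tr}(X\Sigma)=\zeta-\operatorname{tr}X-\operatorname{tr}(H(\Sigma-I)).$$
This proves part 1.

For a vector $e$, put $e_1=Oe$ and $e_2=O'e$. Then
$$\begin{aligned}e^\top Xe&=e_2^\top Xe_2+2e^\top He_1-e_1^\top He_1\\&\le e_2^\top Xe_2+\epsilon\,e^\top He+\epsilon^{-1}e_1^\top He_1\ \le\ \epsilon\,e^\top He+\epsilon^{-1}\|e\|^2\operatorname{tr}X,\end{aligned}$$
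which proves part 2.

Part 3 is trivial if $\Sigma=I$. Otherwise, a top eigenvector $v$ of $\Sigma$ satisfies $Ov=v$, so $v^\top Pv=v^\top P^-v+v^\top Hv\ge v^\top P^-v$. ∎

Let $\varrho$ be the largest covariance eigenvalue in the initial magnet. Let $\mathcal K$ be the compact convex set of profiles with non-negative weights, feasible means and $I\preceq\Sigma_k\preceq\varrho I$.

For a magnet in $\mathcal K\cap\Pi$, best responses are unique, and they lie in $\mathcal K\cap\Pi$ by (2) and Lemma 5. As in Proposition 1, Brouwer's theorem and interchangeability give a unique equilibrium. So $\Psi$ is well defined and all magnets stay in $\mathcal K\cap\Pi$.

**Lemma 6.** *There is an $\epsilon\in(0,1]$ such that any two matrices $H,H'$ of the same player, for any components and opponents from $\mathcal K$, satisfy $H'\succeq\epsilon H$. Consequently, there is a constant $C$ such that every best-response component satisfies*
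$$F(y,I)-\phi(p)\le\tfrac12\|y-\mu^-\|^2_{P^-}-\tfrac12\|y-\mu\|_P^2+C\zeta\qquad\forall y\in\mathcal A_i.\tag{13}$$

*Proof.* The Hessian $\nabla^2_{a_i}u_i$ is continuous and negative semidefinite, and Gaussians have full support. So for any Gaussians $p,q$, the kernel of $-\mathbb E_{p\otimes q}\nabla^2_{a_i}u_i$ is the common kernel of all these Hessians. It does not depend on $p$ or $q$. By compactness, the eigenvalues on its orthogonal complement lie between two positive constants. Averaging over the opponent's components preserves these bounds, which proves the first claim.

Let $e=y-\mu$. Integrating $\nabla_\Sigma F$ from $I$ to $\Sigma$ and using Lemma 5(1),
$$F(y,I)-F(y,\Sigma)\le\frac1{2\epsilon}\operatorname{tr}(H(\Sigma-I))\le\frac\zeta{2\epsilon}.$$
Taylor's formula in the mean and (11) give
$$\begin{aligned}F(y,\Sigma)-F(\mu,\Sigma)&\le\langle P^-(\mu-\mu^-),e\rangle-\tfrac\epsilon2e^\top He\\&=\tfrac12\big(\|y-\mu^-\|^2_{P^-}-\|\mu-\mu^-\|^2_{P^-}-\|e\|^2_{P^-}-\epsilon\,e^\top He\big).\end{aligned}$$
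By Lemma 5(2), $\|e\|^2_{P^-}+\epsilon\,e^\top He\ge\|e\|_P^2-\zeta\|e\|^2/\epsilon$, and $\|e\|$ is at most the diameter of $\mathcal A_i$. Adding the bound on $D_{\rm KL}(p,p^-)$ from Lemma 5(1) proves (13). ∎

**Proof of Theorem 1.** Write $\pi^t$ for the magnets, and let $\zeta^t\ge0$ be the sum of $\zeta$ over all components of both players at step $t$. These terms telescope and $P\preceq I$, so $\sum_t\zeta^t<\infty$.

By (2), $\log(w_k^t/w_k^{t-1})-\phi_k(p_k^t)$ does not depend on $k$. Averaging it with the weights $w^t$ identifies its value:
$$\log(w_k^t/w_k^{t-1})=\phi_k(p_k^t)-U_i(\pi_i^t,\pi^t_{-i})+D(\pi_i^t,\pi_i^{t-1}).\tag{14}$$

Let $\bar\pi$ be any equilibrium of the unregularized game restricted to $\Pi$. One exists: by the minimax theorem, the payoff smoothed with covariance $I$ has a saddle point $(\bar\mu_1,\bar\mu_2)$, and we may give every component of player $i$ the law $\mathcal N(\bar\mu_i,I)$. Define
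$$V^t=D_w(\bar\pi,\pi^t)+\frac12\sum_{i,k}\bar w_{i,k}\|\bar\mu_{i,k}-\mu^t_{i,k}\|^2_{P^t_{i,k}}.$$
Apply (13) with $y=\bar\mu_{i,k}$, combine it with (14), and sum with the weights $\bar w_{i,k}$. Since $F(y,I)\ge F(y,\bar\Sigma_{i,k})$,
$$V^{t-1}-V^t\ge\sum_iU_i(\bar\pi_i,\pi^t_{-i})+D(\pi^t,\pi^{t-1})-C\zeta^t\ge D(\pi^t,\pi^{t-1})-C\zeta^t.\tag{15}$$
Thus $V^t$ converges and $D(\pi^t,\pi^{t-1})\to0$. Boundedness of $V^t$ keeps all weights away from zero, so the magnets stay in a compact subset of $\Pi$.

Choose a subsequence $\pi^{t_n}\to\pi^*\in\Pi$. Then $\pi^{t_n-1}\to\pi^*$ as well, and passing to the limit in the equilibrium inequalities gives $\pi^*=\Psi(\pi^*)$. At this fixed point $\zeta=0$, so (13) and (14) give
$$F(y,I)\le U_i(\pi_i^*,\pi^*_{-i})\qquad\forall y\in\mathcal A_i.$$
Hence $\pi^*$ is an equilibrium of the restricted game. The bound (10) needs only a bounded continuous Hessian, and it yields $\mathcal E(\pi^*)\le(M_1+M_2)/2$.

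Now take $\bar\pi=\pi^*$ in (15). Then $V^t$ converges and tends to zero along $t_n$. Since $P^t_{i,k}\succeq I/\varrho$, all weights and means converge.

It remains to treat the covariances. Fix a component with covariance $\Sigma^*$ in $\pi^*$. Lemma 5(1) at the fixed point gives $\operatorname{tr}(H(\Sigma^*-I))=0$, and by Lemma 6 this holds for every matrix $H$ of that player. Since $X\preceq H$, every step satisfies $\operatorname{tr}(X\Sigma^*)\le\operatorname{tr}X\le\zeta$.

The increment of $D_{\rm KL}(\mathcal N(0,\Sigma^*),\mathcal N(0,\Sigma^t))$ is $\frac12(\operatorname{tr}(X\Sigma^*)-\zeta)\le0$. This divergence tends to zero along $t_n$, so $\Sigma^t\to\Sigma^*$. Undoing the rescaling completes the proof. ∎

## B Games

This appendix proves Theorem 5. Both games have the form $u(a_1,a_2)=f(a_1)$ with $f$ smooth and $\mathbb Z^d$-periodic, so $\mathcal E(\pi)=\max f-\mathbb E_{\pi_1}f$.

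**Hidden peak game.** Let $p_1,\dots,p_K$ be the fixed distributions, let $N=\lceil(K+1)^{1/d}\rceil$, and let $\operatorname{dist}$ be the distance on the torus $\mathbb R^d/\mathbb Z^d$. Distinct points of the grid $\{0,1/N,\dots,(N-1)/N\}^d$ are at distance at least $1/N$.

By the triangle inequality in $L^2(p_k)$, each $k$ has at most one grid point $z$ with $\mathbb E_{p_k}\operatorname{dist}(a,z)^2<1/(4N^2)$. There are more than $K$ grid points, so some $z$ violates this inequality for every $k$. Take
$$f(a)=-c_0\sum_{j=1}^d\sin^2\big(\pi(a_j-z_j)\big)\le-4c_0\operatorname{dist}(a,z)^2,$$
where $c_0>0$ depends only on $d$ and is small enough that $u\in\mathcal C^3$. Then $\max f=0$, and every convex combination of the $p_k$ has $\mathcal E\ge c_0/N^2$. This proves part 1.

**Invisible bumps game.** Let $N=\lceil(n+2)^{1/d}\rceil$. Fix a smooth $\chi\ge0$ with compact support in $(0,1)^d$ and maximum 1. Let $\chi_1,\dots,\chi_{N^d}$ be its rescaled copies on the cells of side $1/N$, extended periodically. For $y\in\mathbb R^{N^d}$, put
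$$f=c_0N^{-s}\sum_jy_j\chi_j.$$
Requiring $\mathbb E_{\pi_1^\theta}f$ and its gradient to vanish at $\theta^0$ imposes $n+1<N^d$ homogeneous linear equations on $y$. Choose a non-zero solution, scaled so that $\max_j|y_j|=\max_jy_j=1$.

The supports are disjoint, so derivatives of $f$ of order $k\le3$ are at most $Cc_0N^{k-s}$. Over a distance $x$, the $l$-th derivative therefore changes by at most
$$Cc_0\min(N^{l-s},\,N^{l+1-s}x)\le Cc_0\,x^{s-l}.$$
Hence $u\in\mathcal C^s$ for a small $c_0$ depending only on $d$ and $s$.

The expected payoff and the first player's gradient vanish by construction. The second player's gradient vanishes because $u$ does not depend on $a_2$. Finally, $\mathcal E=\max f=c_0N^{-s}$, which proves part 2. ∎
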